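# SGD anneals itself in over-parameterised ReLU networks: an exact path-norm law for the generalisation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with a constant learning rate and noisy labels is expected to stall at a noise floor. For two-layer ReLU networks with both layers trained, Goldt et al. observed numerically that this floor does not depend on the width of the student. We show that, in the limit of large inputs, the floor is a transient. Label noise shrinks the second layer, which lowers the effective learning rate of the first. After $\alpha$ samples per input dimension, the generalisation error is $\sigma\|v^*\|_1/(8\sqrt\alpha)$ to leading order in time average, where $\sigma$ is the noise level and $\|v^*\|_1$ is the path norm of the teacher. Neither the width nor the learning rates appear. We prove this law for an open set of initial conditions at every width, and we find the whole learning curve for small learning rates. We also prove that no width, constant learning rate or non-degenerate initialisation does better. Every student that settles on the teacher's function, with no unit turning antiparallel to a teacher unit, attains the law and has minimal path norm.

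---

How does the generalisation error of a network trained by SGD depend on its size? Goldt, Advani, Saxe, Krzakala and Zdeborová [1] made this question precise. A student with $K$ hidden units learns online from a noisy teacher with $M\le K$ units, and for large inputs its dynamics reduce to the differential equations of [2–4]. They computed fixed points of these equations perturbatively for sigmoidal and linear networks. For ReLU networks with both layers trained, their simulations showed a final error independent of $K$, and they gave no formula for it. Later computations of the noise floor, such as [5, 6], keep the second layer fixed.

We find that this case has no fixed point at which the student has learnt anything. Instead, the error keeps decreasing:

$$\epsilon_g(\alpha)\simeq\frac{\sigma\|v^*\|_1}{8\sqrt{\alpha}},\qquad \alpha=\frac{\text{number of samples}}{\text{input dimension}}.\tag{1}$$

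This has the form of the width-independent path-norm bounds of learning theory [7]. Here it is an asymptotic equality for unregularised SGD.

Several ingredients of the mechanism are known. Gradient flow conserves the imbalance between layers [8], and noise makes it drift [9, 10]. In fixed dimension the drift leads to a balance of gradient noise [10], and it can shrink the first layer of wide linear networks [11]. Growing weights lower the effective learning rate of normalised networks [12], and they produce power laws in online classification [13]. Label noise drives SGD towards flat minima [14–16], and fluctuation–dissipation relations tie the loss to the noise [17].

Our learning curve can be guessed from the slow dynamics of Li, Wang and Arora [16]. Their theorem, however, concerns a bounded interval of slow time and a smooth loss whose Hessian is non-degenerate transverse to the minimisers. Over-parameterised ReLU students violate these hypotheses, because separating two copies of a teacher unit costs only the cube of their angle. This degeneracy has been analysed without noise [18, 19], and we use the decomposition of the residual and the distance potential from those works. We have to control it in the presence of noise, for all times, while the weights diverge.

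Our **main contributions** are:

*(i) The learning curve.* For every width, we follow a specialised student for infinite time. An explicit curve, independent of $K$, joins an initial plateau to the law (1).

*(ii) Convergence from random weights.* For a teacher with one unit and a student of any width, we prove this result starting from small Gaussian hidden weights and a non-negative second layer.

*(iii) A universal lower bound.* No width, pair of constant learning rates or non-degenerate initial condition improves on (1), even in the constant.

*(iv) Selection of the minimal path norm.* At any learning rate, a student that settles on the teacher's function in the sense of Sec. 3 contains no cancelling units and obeys (1).

We take the input dimension to infinity first. The sharp constant is proved for time integrals of the error. For $M\ge2$ we do not prove that random initial weights lead to specialisation; spurious minima are known to obstruct this in closely related models [20, 21].

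## 1 Online learning in teacher-student ReLU networks

Let $g(x)=\max(x,0)$. For an input $x\in\mathbb R^N$, the teacher and the student compute

$$\phi^*=\sum_{m=1}^M v_m^*g(\rho_m),\qquad \phi=\sum_{k=1}^K v_kg(\lambda_k),\qquad \rho_m=\frac{w_m^*\cdot x}{\sqrt N},\quad \lambda_k=\frac{w_k\cdot x}{\sqrt N}.$$

Each step of SGD uses a fresh sample $(x,y)$ and, as in [1], sets

$$w_k\leftarrow w_k-\frac{\eta_w}{\sqrt N}(\phi-y)\,v_kg'(\lambda_k)\,x,\qquad v_k\leftarrow v_k-\frac{\eta_v}{N}(\phi-y)\,g(\lambda_k).$$

Write $\Delta=\phi-\phi^*$ and $\epsilon_g=\frac12\langle\Delta^2\rangle$, where brackets average over $x$. The order parameters are $v$ and the overlaps $Q_{ik}=w_i\cdot w_k/N$, $R_{km}=w_k\cdot w^*_m/N$ and $T_{mn}=w_m^*\cdot w_n^*/N$. We assume:

**(A1)** Inputs are standard Gaussian, and $y$ is $\phi^*$ plus independent Gaussian noise of variance $\sigma^2>0$. The rates $\eta_w,\eta_v>0$ are constant.

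**(A2)** $T$ is invertible and every $v_m^*$ is non-zero. Using homogeneity we normalise $T_{mm}=1$, so that the teacher's path norm is $\|v^*\|_1$.

**(A3)** The initial order parameters converge in probability to a point at which $P:=Q-RT^{-1}R^\top$ is positive definite.

Independent Gaussian initial weights satisfy the condition on $P$. Put $u_k=v_kg'(\lambda_k)$.

**Proposition 1.1.** *As $N\to\infty$, the order parameters after $\lfloor\alpha N\rfloor$ steps converge in probability, uniformly for bounded $\alpha$, to the solution of*

$$\begin{aligned}\frac{dv_k}{d\alpha}&=-\eta_v\langle\Delta g(\lambda_k)\rangle,\qquad \frac{dR_{km}}{d\alpha}=-\eta_w\langle\Delta u_k\rho_m\rangle,\\ \frac{dQ_{ik}}{d\alpha}&=-\eta_w\langle\Delta(u_i\lambda_k+u_k\lambda_i)\rangle+\eta_w^2\langle(\sigma^2+\Delta^2)u_iu_k\rangle.\end{aligned}\tag{2}$$

*This solution exists for all $\alpha\ge0$ and keeps $P\succ0$.*

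This is the standard limit [1, 22], which we check for ReLU in Sec. A of the supplemental material (SM). All further statements concern (2).

**Natural units.** Measure $w$ in units of $\sigma^{1/2}(\eta_w/\eta_v)^{1/4}$, $v$ in units of $\sigma^{1/2}(\eta_v/\eta_w)^{1/4}$, and $v^*$ in units of $\sigma$. Then $\sigma=1$, and both learning rates become

$$\eta=\sigma\sqrt{\eta_w\eta_v}.$$

We use these units and the time $t=\eta\alpha$, with a dot for $d/dt$.

We also represent the overlaps by vectors in $\mathbb R^d$, $d=K+M$. These are fixed unit vectors $e_m$ and vectors $w_k(t)$ with $e_m\cdot e_n=T_{mn}$, $w_k\cdot e_m=R_{km}$ and $w_i\cdot w_k=Q_{ik}$. From now on, $x$ is standard Gaussian in $\mathbb R^d$, $\lambda_k=w_k\cdot x$ and $\rho_m=e_m\cdot x$.

By (2), the imbalance $b_k=Q_{kk}-v_k^2$ obeys

$$\dot b_k=\eta v_k^2\left(\tfrac12+\langle\Delta^2g'(\lambda_k)\rangle\right).\tag{3}$$

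Hence there is no fixed point with $v\ne0$.

## 2 Asymptotic generalisation error of specialised students

A *balanced copy* of the teacher is specified by a partition of the student's units into non-empty sets $I_1,\dots,I_M$, and by numbers $\beta_k>0$ with $\sum_{k\in I_m}\beta_k^2=|v_m^*|$. Its weights are

$$w_k=\beta_ke_m,\qquad v_k=\operatorname{sgn}(v_m^*)\,\beta_k\qquad(k\in I_m).$$

It computes the teacher's function. Its layers are balanced, as they approximately are after training from small weights. Define $z(t)\ge1$ by

$$z+\log z=1+\eta t.\tag{4}$$

**Theorem 2.1.** *Fix $K\ge M$ and a balanced copy.*

*(a) There are $\delta_0,\eta_0,C>0$ with the following property. Let $\eta\le\eta_0$, let the initial weights be within distance $\delta\le\delta_0$ of the copy, and let $P(0)\succeq\eta I$. Then for all $t\ge0$,*

$$\int_0^t\left|\epsilon_g-\frac{\eta\|v^*\|_1}{8\sqrt z}\right|\le C(\delta+\eta^{1/4})\,z(t)^{3/8}.\tag{5}$$

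*Moreover, $C^{-1}\le\epsilon_g\sqrt z/\eta\le C$ at every time $t\ge1/\eta$.*

*(b) For every $\eta>0$, there is a non-empty open set of initial conditions on which the left side of (5) is $O(t^{3/8})$ as $t\to\infty$.*

The predicted curve has integral $\frac14\|v^*\|_1(z^{1/2}-z^{-1/2})$, so the relative error in (5) tends to zero.

To see where (4) comes from, suppose that the units in $I_m$ keep their proportions, and let $v^m=(v_k)_{k\in I_m}$. Fitting the teacher then gives $\sum_{I_m}Q_{kk}=|v_m^*|\sqrt z$ and $|v^m|^2=|v_m^*|/\sqrt z$ for some $z$, and (3) turns into (4). The noise maintains an error $\eta|v|^2/8$. The proof in SM Sec. B shows that this picture remains valid forever.

**Corollary 2.2.** *Let $M=1$, $v_1^*>0$, and let $K$ be arbitrary. Start from $R=0$, $Q=\varsigma^2I$ and $v=\varsigma\hat v$, where $\hat v$ is fixed with non-negative entries, possibly all zero. There is a balanced copy such that, for any $\delta\le\delta_0$, all small enough $\varsigma$, and then all small enough $\eta$, the hypotheses of Theorem 2.1(a) hold at some time that does not depend on $\eta$.*

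**Discussion.** In the original units, the curve is

$$\epsilon_g\simeq\frac{\sigma^2\sqrt{\eta_w\eta_v}\,\|v^*\|_1}{8\sqrt z},\qquad z+\log z=1+\sigma^2\eta_w\eta_v\,\alpha .$$

It begins with a plateau whose height is independent of $K$, consistent with the simulations of [1]. For their values $\eta_w=\eta_v=\sigma=0.01$, this plateau lasts until $\alpha\approx10^8$. Afterwards the learning rates cancel and we obtain (1).

## 3 Arbitrary initial conditions: a lower bound and the minimal path norm

We now allow any $K$, any $\eta>0$ and any initial condition satisfying (A3).

**Theorem 3.1.** *If $\epsilon_g\to0$, then*

$$\liminf_{t\to\infty}\frac1{\sqrt{\eta t}}\int_0^t\epsilon_g\ \ge\ \frac{\|v^*\|_1}{4}.\tag{6}$$

*Consequently, every solution of (2) satisfies $\limsup_{\alpha\to\infty}\sqrt\alpha\,\epsilon_g\ge\sigma\|v^*\|_1/8$ in the original units.*

Since the weights diverge, convergence of the student has to be understood up to rescaling of its units. Let $a_k=v_k|w_k|$, so that the student's path norm is $\|a\|_1$. We say that the student *settles* if:

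- each $a_k$ is bounded, and $t^{-1}\int_0^t|a_k-a_k^\infty|\to0$ for some $a_k^\infty$;
- each cosine $R_{km}/\sqrt{Q_{kk}}$ converges to a limit other than $-1$.

The students of Theorem 2.1 settle. The definition also allows idle units, and groups of units whose outputs cancel.

**Theorem 3.2.** *Suppose that $\epsilon_g\to0$ and that the student settles. If $a_k^\infty\neq0$, then $w_k/|w_k|\to e_m$ for some $m$, and $a_k^\infty$ has the sign of $v_m^*$. Moreover,*

$$\|a^\infty\|_1=\|v^*\|_1,\qquad \lim_{t\to\infty}\frac1{\sqrt{\eta t}}\int_0^t\epsilon_g=\frac{\|v^*\|_1}{4}.$$

Both theorems are proved in SM Sec. C.

**Discussion.** The question in [1] was whether SGD alone regularises a student that is too large. For ReLU students that settle on the teacher, it does. They have the smallest possible path norm, and their additional units cost nothing to leading order. Theorem 3.1 shows that these units also gain nothing, in contrast with the $1/K$ improvement reported in [1] for sigmoidal networks. At finite $N$, noise in the second layer opposes the drift (3), and we expect the decay to end at the balance described in [10]. That later regime is not covered by our theorems.

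## References

1. S. Goldt, M. Advani, A. Saxe, F. Krzakala, L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. NeurIPS 2019.
2. M. Biehl, H. Schwarze. Learning by on-line gradient descent. J. Phys. A 28, 1995.
3. D. Saad, S. Solla. On-line learning in soft committee machines. Phys. Rev. E 52, 1995.
4. P. Riegler, M. Biehl. On-line backpropagation in two-layered neural networks. J. Phys. A 28, 1995.
5. R. Veiga, L. Stephan, B. Loureiro, F. Krzakala, L. Zdeborová. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. NeurIPS 2022.
6. F. Milanesio, A. Ingrosso, M. Osella. An analytical theory of auxiliary learning. arXiv:2609.29774.
7. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT 2015.
8. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.
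9. D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, H. Tanaka. Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR 2021.
10. L. Ziyin, H. Li, M. Ueda. Noise balance and stationary distribution of stochastic gradient descent. arXiv:2308.06671.
11. T. Zhang et al. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397.
12. S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR 2019.
13. M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
14. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.
15. A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.
16. Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.
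17. S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR 2019.
18. M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT 2021.
19. W. Xu, S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT 2023.
20. I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML 2018.
21. J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
22. G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. NeurIPS 2022.
23. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Sec. 3.5. Cambridge University Press, 2014.
24. H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

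---

# SUPPLEMENTAL MATERIAL

## A Identities for the order parameters

We write $\|\cdot\|$ for the Gaussian $L^2$ norm, $c$ and $C$ for positive constants, and $\lesssim$, $\asymp$ for relations up to constants. Set

$$G=\langle uu^\top\rangle,\qquad \Sigma=\langle(1+\Delta^2)uu^\top\rangle\succeq G,\qquad B=Q-vv^\top .$$

Note that $\operatorname{tr}G=|v|^2/2$. If two unit vectors make an angle $\vartheta$, their projections of $x$ have opposite signs on a cone of probability $\vartheta/\pi$. On this *wedge*, both projections have modulus at most $\vartheta|x|$.

### A.1 Transverse overlaps and imbalance

The matrix $P$ is the Gram matrix of the components $w_k^\perp$ orthogonal to the teacher's span. By (2),

$$\dot P_{ik}=-\langle\Delta\,(u_iw_k^\perp+u_kw_i^\perp)\cdot x\rangle+\eta\Sigma_{ik}.$$

The teacher is constant along each $w_k^\perp$, so Gaussian integration by parts gives

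$$\dot P=-(G+D)P-P(G+D)+\eta\Sigma,\qquad D=\operatorname{diag}\left(\frac{v_k\langle\Delta\mid\lambda_k=0\rangle}{\sqrt{2\pi}\,|w_k|}\right).\tag{S1}$$

Directly from (2) we also have

$$\dot B_{ik}=\eta\Sigma_{ik}+\big\langle\Delta\,(v_i|\lambda_k|+v_k|\lambda_i|)\,\mathbf 1\{\lambda_i\lambda_k<0\}\big\rangle.\tag{S2}$$

*Proof of Proposition 1.1.* The vector field (2) is smooth on $\{P\succ0\}$, since it consists of averages against a non-degenerate Gaussian density. We have

$$\tfrac{d}{dt}|v|^2=-2\langle\Delta(\Delta+\phi^*)\rangle\le\tfrac12\|\phi^*\|^2.\tag{S3}$$

So $v$ is bounded on bounded intervals. Since $\|\Delta\|^2\lesssim1+|v|^2\operatorname{tr}Q$, Eq. (3) shows that $Q$ is too. On such intervals,

$$\dot Q_{kk}\ge\tfrac\eta2v_k^2-C|v_k|\sqrt{Q_{kk}}\ge-C'Q_{kk},$$

so $D$ is bounded. Then $\frac d{dt}\log\det P\ge-2\operatorname{tr}(G+D)$ keeps $P$ positive definite.

Uniformly on compact subsets of $\{P\succ0\}$, one SGD step has conditional mean $N^{-1}$ times the vector field plus $O(N^{-2})$, and conditional second moment $O(N^{-2})$. Stop the process when it leaves a compact neighbourhood of the solution. Doob's inequality and Gronwall's lemma give the convergence. ∎

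### A.2 Distance to the teacher

Partition the units into $I_0,I_1,\dots,I_M$, where only $I_0$ may be empty. For $m\ge1$ and $k\in I_m$, suppose that $R_k:=R_{km}>0$, and put

$$y_k=w_k-R_ke_m,\qquad \chi_k=\mathbf 1\{\lambda_k\rho_m<0\}.$$

Let $\vartheta$ be the maximum of $|y_k|/R_k$ over these units. For $k\in I_0$, put $y_k=w_k$. With $R^m=(R_k)_{k\in I_m}$, define

$$\gamma_m=v^m\cdot R^m-v_m^*,\qquad S_m=|R^m|^2+|v^m|^2,\qquad f_m=-\langle\Delta g(\rho_m)\rangle,\qquad \zeta_m=\sum_{I_m}v_kw_k-v_m^*e_m,$$

$$\ell_m=g'(\rho_m)\,\zeta_m\cdot x,\qquad s_m=\sum_{I_m}v_k|\lambda_k|\chi_k,\qquad H_m=\sum_{I_m}v_kR_k|\rho_m|\chi_k .$$

Let $\ell,s,H$ be the sums over $m$. Note that $\gamma_m=\zeta_m\cdot e_m$. The identities

$$g(\lambda_k)=g'(\rho_m)\lambda_k+|\lambda_k|\chi_k,\qquad g'(\lambda_k)\rho_m=g(\rho_m)-|\rho_m|\chi_k$$

give

$$\Delta=\ell+s+\sum_{I_0}v_kg(\lambda_k),\qquad \sum_ku_k\,y_k\cdot x=\Delta-\sum_m\gamma_mg(\rho_m)+H.$$

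Since $\dot v_k=R_kf_m+O(|y_k|\|\Delta\|)$, they also give

$$\dot R_k=v_kf_m+v_k\langle\Delta|\rho_m|\chi_k\rangle,\qquad \dot\gamma_m=S_m\big(f_m+O(\vartheta\|\Delta\|)\big),\tag{S4}$$

and $|\dot S_m|\lesssim\|a\|_1\|\Delta\|$. Let

$$V=\sum_k|y_k|^2,\qquad \hat V=V+\sum_m\gamma_m^2/S_m.$$

We have $\dot V=-2\|\Delta\|^2-2\gamma\cdot f-2\langle\Delta H\rangle+\eta\operatorname{tr}\Sigma$. By (S4), the term $\gamma\cdot f$ cancels in $\hat V$:

$$\frac{d\hat V}{dt}=-2\|\Delta\|^2-2\langle\Delta H\rangle+\eta\operatorname{tr}\Sigma+O\Big(\|\Delta\|\sum_m\big(\vartheta|\gamma_m|+\|a\|_1\gamma_m^2/S_m^2\big)\Big).\tag{S5}$$

**Lemma A.1.** *Let $n,n_1,\dots,n_J$ be unit vectors with $\sin\angle(n,n_i)\ge\delta$, and let $h=\delta/(4J)$. Write $x=x'+\xi n$ with $x'\perp n$. With probability at least $1/2$ over $x'$, no $n_i\cdot x$ vanishes for $|\xi|\le2h$. In particular, for any coefficients,*

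$$\Big\|c_0g'(n\cdot x)+\sum_ic_ig'(n_i\cdot x)\Big\|^2\gtrsim_J\delta\,c_0^2.$$

*Proof.* Each $n_i\cdot x'$ has standard deviation at least $\delta$, so a union bound gives the first claim. On this event, the displayed function takes two values that differ by $c_0$, one on each half of the slab $|\xi|\le2h$. ∎

## B Proof of Theorem 2.1

### B.1 Outline

We subtract a multiple of $\log\det P$ from $\hat V$, so that the leading drift and noise terms combine into a negative square. The remaining terms are cubic, and they confine the student as long as $v^m$ is nearly parallel to $R^m$. A quadratic function of $B$ restores this alignment when it is lost. Finally, (3) determines the slow motion. Constants in this section depend only on the teacher and the copy, unless indicated.

### B.2 Differential inequalities

We use the partition of the copy, with $I_0=\emptyset$. Set $r=z^{1/4}$, $p_0=\eta/2$, and

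$$\psi=\frac{\sqrt V}r+|\gamma|,\qquad \psi_0=\frac{\sqrt\eta}r,\qquad \omega^2=\sum_m\big(|v^m|^2|R^m|^2-(v^m\cdot R^m)^2\big).$$

We consider states with

$$\tfrac12\le R_k/(\beta_kr)\le2\quad\text{for all }k.\tag{S6}$$

Such a state is *$A$-admissible* if $r|v|\le A$ and $\psi+\psi_0$ is small enough in terms of $A$. It is *regular* if $\omega$ and $\psi+\psi_0$ are below a small fixed constant.

The component of $v^m$ orthogonal to $R^m$ has norm at most $\omega/|R^m|$. A regular state therefore has $\operatorname{sgn}(v_m^*)v_k\asymp1/r$ for $k\in I_m$, and it is admissible with a fixed $A$.

Let $u_k^0=v_kg'(\rho_m)$ for $k\in I_m$, and put $X=P^{1/2}u^0$ and $X'=p_0P^{-1/2}u$. Let $\ell^\parallel$ be $\ell$ with each $\zeta_m$ projected onto the teacher's span, so that $\|\ell\|^2=\|\ell^\parallel\|^2+\|X\|^2$. Let $B^m$ be the $I_m\times I_m$ block of $B$. Define

$$U=\hat V-p_0\log\det(P/p_0),\qquad \mathcal D=\|\ell^\parallel\|^2+\|X-X'\|^2,$$

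$$\Omega=\tfrac12\sum_m\big[\operatorname{tr}\big((B^m)^2\big)-(\operatorname{tr}B^m)^2\big].$$

Let $p$ be the least eigenvalue of $P$. Since $V\ge\operatorname{tr}P$ and $\log x\le x/2$,

$$U\ge V/2,\qquad U\ge p_0\log(p_0/p).\tag{S7}$$

We have $B^m=R^mR^{m\top}-v^mv^{m\top}+Z^m$, where $Z^m$ is the Gram matrix of the $y_k$, $k\in I_m$. Expanding $\Omega$ gives, for $V\le r^2$,

$$|\Omega-\omega^2|\le C(r^2+|v|^2)V.\tag{S8}$$

Finally, put $\mathcal K_{mn}=\langle g(\rho_m)g(\rho_n)\rangle$. This matrix is positive definite, and we write $|\gamma|_*^2=\gamma^\top\mathcal K\gamma$.

**Lemma B.1.** *At an $A$-admissible state, with constants depending on $A$,*

$$\tfrac d{dt}|\gamma|_*^2\le-cr^2\big(|\gamma|_*^2-CV/r^2\big),\tag{S9}$$

$$\dot\Omega\le-\tfrac\eta2\omega^2+Cr^2(\psi+\psi_0)^3,\tag{S10}$$

$$\dot U\le-\mathcal D+C(\psi+\psi_0)^3,\tag{S11}$$

$$\big|\epsilon_g-\tfrac\eta8|v|^2\big|\lesssim\mathcal D+\psi_0\sqrt{\mathcal D}+(\psi+\psi_0)^3.\tag{S12}$$

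*At a regular state,*

$$\dot U\le-c\big(\mathcal D+\psi^3+U^{3/2}/r^3\big)+C\psi_0^3.\tag{S13}$$

*Proof.* We have $\vartheta\lesssim\psi$, and each of $\Delta,\ell,s,H$ is bounded pointwise by $C\psi|x|$. The functions $s$ and $H$ are supported on wedges of probability $O(\psi)$.

*Proof of (S9).* Since $\|\Delta-\sum_m\gamma_mg(\rho_m)\|\le|v|\sqrt V$, we have $f=-\mathcal K\gamma+O(\sqrt V/r)$. Insert this into (S4), use $S_m\asymp r^2$, and absorb the term $O(\psi^2)$.

*Proof of (S10).* By (S2), $\dot B^m=\frac\eta2v^mv^{m\top}+O(\psi_0^2\psi+\psi^3)$. The entries of $B^m$ are $O(r^2)$. The main term contributes

$$-\tfrac\eta2\sum_m\big(|v^m|^2\operatorname{tr}B^m-v^{m\top}B^mv^m\big)\le-\tfrac\eta2\omega^2$$

to $\dot\Omega$, because $Z^m\succeq0$.

*Proof of (S11) and (S12).* By (A2), every sign pattern of the $\rho_m$ occurs on an open set. Hence the functions $g'(\rho_m)x_j$ are linearly independent, which gives $|\zeta|\asymp\|\ell\|$ and $|\gamma|\lesssim\|\ell^\parallel\|$. Next,

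$$\langle X\cdot X'\rangle=p_0\langle u^0\cdot u\rangle=p_0\operatorname{tr}G+O(\psi_0^2\psi).\tag{S14}$$

Therefore $\|X\|^2\le\|X-X'\|^2+2\langle X\cdot X'\rangle\lesssim\mathcal D+\psi_0^2$, and $|\zeta|\lesssim\sqrt{\mathcal D}+\psi_0$. Equation (S12) now follows from

$$\|\Delta\|^2=\|\ell^\parallel\|^2+\langle X\cdot X'\rangle+\langle X\cdot(X-X')\rangle+O(\psi^3).$$

Since $|\langle\ell(2s+H)\rangle|\lesssim|\zeta|\psi^2$, Eq. (S5) becomes

$$\tfrac d{dt}\hat V=-2\|\ell^\parallel\|^2-2\|X\|^2-2\langle s(s+H)\rangle+2p_0\operatorname{tr}G+O(|\zeta|\psi^2+\psi_0^2\psi^2).$$

From (S1), $\Sigma\succeq G$ and $D=O(\psi/r^2)$,

$$-p_0\tfrac d{dt}\log\det P\le2p_0\operatorname{tr}G-2\|X'\|^2+O(\psi_0^2\psi).$$

Adding these two relations and using (S14) produces the square $-2\mathcal D$. Young's inequality for the term $|\zeta|\psi^2$ then gives

$$\dot U\le-\tfrac32\mathcal D-2\langle s(s+H)\rangle+C(\psi^4+\psi_0\psi^2+\psi_0^2\psi).\tag{S15}$$

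As $\langle s(s+H)\rangle=O(\psi^3)$, this proves (S11).

*Proof of (S13).* At a regular state, all terms of $s_m$ and $H_m$ have the same sign. Wedges that belong to different teacher units intersect with probability $O(\psi^2)$. Hence

$$\langle s(s+H)\rangle\ge\sum_kv_k^2\langle\lambda_k^2\chi_k\rangle-C\psi^4\ge c(\sqrt V/r)^3-C\psi^4.$$

Since $|\gamma|^2\lesssim\mathcal D$, Eq. (S15) and Young's inequality give $\dot U\le-\mathcal D-c\psi^3+C\psi_0^3$.

Let $n$ be a unit eigenvector of $P$ with eigenvalue $p$. Then

$$\mathcal D\ge\frac{p_0^2}{p}\Big\|n\cdot u-\frac p{p_0}\,n\cdot u^0\Big\|^2.$$

Each $w_k$ lies at distance at least $\sqrt p$ from the span of all other student and teacher vectors. Apply Lemma A.1 to a unit with $n_k^2\ge1/K$, with angular separation $c\sqrt p/r$. This yields $\mathcal D\gtrsim\psi_0^3\sqrt{p_0/p}$.

On the other hand, $U/r^2\lesssim\psi^2+\psi_0^2\log_+(p_0/p)$. Therefore $U^{3/2}/r^3\lesssim\psi^3+\mathcal D$, and (S13) follows. ∎

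### B.3 Confinement for all times

We prove part (a) first. Put $t_1=\eta^{-2}$, $\varepsilon=\delta+\eta^{1/4}$ and

$$\tilde U=U+\kappa\,\Omega/r^2.$$

Note that $z\asymp1+\eta t$ and $0\le\dot r/r\le\eta/r^4$. We work on the maximal interval on which (S6) holds, the state is regular for $t\le t_1$, and

$$\tilde U\le L\eta,\qquad r|v|\le A,\qquad|\gamma|\le A'\psi_0\qquad\text{for }t\ge t_1.\tag{S16}$$

The constants $\kappa,L,A,A'$ are chosen in this order, and $\delta_0,\eta_0$ last. We show that every one of these bounds holds strictly, so that the interval is $[0,\infty)$.

**Times $t\le t_1$.** The hypotheses give $U(0)+\omega(0)^2+|\gamma(0)|^2\lesssim\delta^2$. Let $\delta_t=(\delta^{-1}+t)^{-1}$. By (S13),

$$\dot U\le-c\,(U^{3/2}-C\eta^{3/2})/r^3.$$

Since $\int_0^tr^{-3}\gtrsim\min(t,1/\eta)$, comparison gives $U\lesssim\eta+\delta_t^2$. The logarithmic derivative of $\psi_0+\delta_t$ is at least $-\delta-\eta$, so (S7) and (S9) give

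$$\psi\lesssim\psi_0+\delta_t.\tag{S17}$$

For $t\ge1/\eta$ we have $\delta_t\lesssim\psi_0$, and for $t\le t_1$ we have $\eta r^2\lesssim\sqrt\eta$. Thus (S8) and (S10) imply

$$\dot\Omega\le-\tfrac\eta2\Omega+C\eta^{3/2}+C\delta_t^3\,\mathbf 1\{t\le1/\eta\}.$$

Integrating, and using (S8) again,

$$\omega^2\lesssim\delta^2e^{-\eta t/2}+\sqrt\eta.\tag{S18}$$

So the state stays strictly regular. At time $t_1$ we have $r^2\asymp\eta^{-1/2}$, and hence $\tilde U\lesssim\eta$, $r|v|\lesssim1$ and $|\gamma|\lesssim\psi_0$.

**Times $t\ge t_1$.** Here we use only these three initial bounds and the smallness of

$$\psi_0,\qquad 1/r,\qquad \psi_0/(\eta r^2).\tag{S19}$$

In particular, $|v|\le r$. For small $\kappa$, Eqs. (S7) and (S8) give

$$\tfrac12U+\kappa\omega^2/r^2\le\tilde U\le\tfrac32U+\kappa\omega^2/r^2.$$

Hence $V\le C_L\eta$ and $p\ge c_L\eta$. Since $\Omega\ge-Cr^2V$, differentiating the factor $r^{-2}$ in $\tilde U$ contributes at most $C\kappa\psi_0^2\psi^2$.

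At a regular state, for small $\kappa$, Eqs. (S10) and (S13) give

$$\tfrac d{dt}\tilde U\le-c\,(\mathcal D+U^{3/2}/r^3)-\tfrac\kappa2\psi_0^2\omega^2+C\psi_0^3,$$

with constants independent of $L,A,A'$. If $\tilde U=L\eta$, then either $U\ge L\eta/3$ or $\kappa\omega^2\ge L\eta r^2/2\ge L\psi_0/2$. In both cases the derivative is negative once $L$ is large.

At any state satisfying (S16), Eqs. (S10) and (S11) give

$$\tfrac d{dt}\tilde U\le-\mathcal D-\tfrac\kappa2\psi_0^2\omega^2+C_{L,A,A'}\psi_0^3.\tag{S20}$$

If the state is not regular, then $\omega$ is bounded below, and the right side is negative because $\psi_0$ is small. Thus $\tilde U<L\eta$ throughout.

To bound $v$, put $\bar v^m=v_m^*R^m/|R^m|^2$, $\tilde v=v-\bar v$ and $\tilde\phi=\sum_k\tilde v_kg(\lambda_k)$. Then $\|\Delta-\tilde\phi\|\le C_L\psi_0$. Decompose $\tilde\phi$ as in Sec. A.2. Its piecewise linear part has squared norm at least $p|\tilde v|^2/2$, and its wedge part has squared norm at most $C_L\eta\psi_0|\tilde v|^2$. So $\|\tilde\phi\|^2\ge c_L\eta|\tilde v|^2$.

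Also $|d\bar v/dt|\lesssim|v|\|\Delta\|/r^2$. Since $\tilde v\cdot\dot v=-\langle\Delta\tilde\phi\rangle$, we obtain

$$\tfrac d{dt}|\tilde v|^2\le-c_L\eta|\tilde v|^2+C_L\psi_0^2+C_{L,A,A'}\psi_0/r^4.$$

By (S19), this implies $\frac d{dt}(r^2|\tilde v|^2)\le-c_L\eta\,r^2|\tilde v|^2+C_L\eta$. Hence $r|v|$ is bounded in terms of $L$ alone, which fixes $A$. Equation (S9) then gives $|\gamma|\le C_{L,A}\psi_0$, which fixes $A'$.

**Integrated bounds.** Integrate (S20) over the part of $[\tau,2\tau]$ that lies in our interval, with $\tau\ge t_1$. This gives

$$\int(\mathcal D+\psi_0^2\omega^2)\lesssim\eta+\tau\psi_0(\tau)^3\lesssim\tau\psi_0(\tau)^3.$$

Sum over dyadic $\tau$, and use (S13), (S17) and (S18) before $t_1$. We find

$$\int_0^t\mathcal D\lesssim\delta^2+\sqrt\eta\,z^{1/4},\qquad \eta\int_0^t(\psi+\omega^2)\lesssim\varepsilon z^{3/4}.\tag{S21}$$

### B.4 Putting it all together

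It remains to improve (S6) and to compute $|v|^2$.

**Norms.** Define $z_m>0$ by $\operatorname{tr}B^m=|v_m^*|(z_m^{1/2}-z_m^{-1/2})$. The numbers $\sum_{I_m}Q_{kk}$ and $|v^m|^2$ have difference $\operatorname{tr}B^m$ and product $|v_m^*|^2e^{O(\psi+\omega^2)}$. Hence

$$|v^m|^2=|v_m^*|\,z_m^{-1/2}\big(1+O(\psi+\omega^2)\big).$$

Summing (3) over $I_m$ gives $\frac d{dt}(z_m+\log z_m)=\eta\,(1+O(\psi+\omega^2))$. Since $z_m(0)=1+O(\delta)$, Eq. (S21) yields $|z_m-z|\lesssim\varepsilon z^{3/4}$. Therefore

$$|v^m|^2=|v_m^*|\,z^{-1/2}\big(1+O(\varepsilon z^{-1/4}+\psi+\omega^2)\big).\tag{S22}$$

We have $\omega/z\lesssim\varepsilon$ both before and after $t_1$. It follows that $|R^m|^2=|v_m^*|r^2(1+O(\varepsilon))$.

**Directions.** Let $\hat R=R^m/|R^m|$. For $t\le1/\eta$, let $q$ be the component of $v^m$ orthogonal to $R^m$, divided by $S_m|R^m|$. By (S4),

$$\tfrac d{dt}\hat R=\dot\gamma_m\,q+O(\varepsilon\psi^2),\qquad |q|\lesssim\varepsilon,\qquad|\dot q|\lesssim\psi.$$

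On this interval, $\int\psi^2\lesssim1$ and $\int|\gamma|^2\lesssim\int\mathcal D\lesssim\varepsilon^2$. Integration by parts shows that $\hat R$ moves by $O(\varepsilon)$.

For $t\ge1/\eta$ we have $\operatorname{tr}B^m\asymp r^2$, and

$$\frac{v_k^2}{|v^m|^2}=\hat R_k^2+O(\omega),\qquad \frac{b_k}{\operatorname{tr}B^m}=\hat R_k^2+O(\omega/z+\psi^2).$$

By (3), the last ratio has derivative $O\big(\eta(\omega+\psi)/z\big)$. Cauchy–Schwarz on dyadic intervals and (S21) bound its total variation by $C\sqrt\varepsilon$.

Thus $R_k=\beta_kr\,(1+O(\sqrt\varepsilon))$. This improves (S6), so all the bounds hold forever. It also shows that $\hat R$ converges. Since $a_k=v_m^*\hat R_k^2+O(\omega+\psi)$ and $\psi\to0$, the student settles.

**The error.** We have $\int_0^t\psi_0^2\lesssim z^{1/2}$. Integrating (S12), with Cauchy–Schwarz and (S21), gives

$$\int_0^t\big|\epsilon_g-\tfrac\eta8|v|^2\big|\lesssim\varepsilon z^{3/8}.$$

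Equations (S21) and (S22) give $\eta\int_0^t\big||v|^2-\|v^*\|_1z^{-1/2}\big|\lesssim\varepsilon z^{1/4}$. Together these prove (5).

For $t\ge1/\eta$ we have $\psi\lesssim\psi_0$ and $p\gtrsim\eta$. So $\|\ell\|^2\ge p|v|^2/2\gtrsim\psi_0^2$, while $\|s\|^2\lesssim\psi_0^3$. Hence $\epsilon_g\asymp\psi_0^2$, which completes part (a).

**Part (b).** Fix $\eta$, and choose $t_1$ so large that the quantities (S19) are small. Start at time $t_1$ near the state with

$$R_k=\beta_kr,\qquad v_k=\operatorname{sgn}(v_m^*)\beta_k/r,\qquad y_k=w_k^\perp,\qquad P=p_0I.$$

The argument for $t\ge t_1$ applies unchanged and gives $\eta\int_{t_1}^t(\psi+\omega^2)\lesssim\psi_0z$. Consequently $z_m/z=1+O(\psi_0)$, and $\hat R$ moves by an amount that vanishes as $t_1\to\infty$. So (S6) persists, and the integrated error is $O(z^{3/8})$. Shifting the origin of time changes $z^{-1/2}$ by an integrable function. ∎

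### B.5 Proof of Corollary 2.2

At $\eta=0$, the equations in time $t$ are gradient flow. We follow its early alignment phase, in the spirit of [24]. Let $\vartheta_k$ be the angle between $w_k$ and $e_1$, and let $F_k=-\langle\Delta g(\lambda_k)\rangle/|w_k|$. Then $|w_k|^2-v_k^2$ is conserved, and $\frac d{dt}\log(v_k+|w_k|)=F_k$.

As $\varsigma\to0$, the weights divided by $\varsigma$ converge on bounded intervals to the flow with $\Delta$ replaced by $-\phi^*$. In that flow,

$$\dot\vartheta_k=-v_1^*\frac{v_k}{|w_k|}\frac{(\pi-\vartheta_k)\sin\vartheta_k}{2\pi},\qquad F_k=v_1^*\,\frac{\sin\vartheta_k+(\pi-\vartheta_k)\cos\vartheta_k}{2\pi}\ge\frac{v_1^*}{2\pi}.$$

So $v_k/|w_k|\to1$, the angles vanish exponentially, and $e^{-v_1^*t/2}(v_k+|w_k|)$ has a positive limit. Choose $\beta$ proportional to these limits.

Given $\delta'>0$ and small enough $\varsigma$, the true flow thus reaches a state with arbitrarily small weights in which three quantities are at most $\delta'$: the angles, the deviations of $v_k/|w_k|$ from $1$, and the deviations of the proportions of $v_k+|w_k|$ from those of $\beta$.

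Continue until the weights reach a small fixed size $\varrho_0$. During this time $F_k\ge v_1^*/4$, so $v_k/|w_k|$ stays within $O(\delta')$ of $1$. The student's own output contributes $O(\varrho_0^2\max_i\vartheta_i)$ to $\dot\vartheta_k$, so the largest angle still decays exponentially. Since $|F_i-F_k|\lesssim\max_j\vartheta_j$, the proportions change by $O(\delta')$.

The state is then within $O(\delta')$ of $\varrho$ times the copy, for a fixed $\varrho\in(0,1)$. On this invariant ray, $\dot\varrho=\frac12v_1^*\varrho(1-\varrho^2)$. The gradient is locally Lipschitz where all $w_k\ne0$. For small $\delta'$, the flow therefore comes within $\delta/2$ of the copy in finite time, and $P\succ0$ at that time by (S1). Continuity in $\eta$ completes the proof. ∎

## C Proofs of Theorems 3.1 and 3.2

Assume that $\epsilon_g\to0$. Constants may now depend on $\eta$ and on the trajectory. Put

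$$r_k=|w_k|,\qquad E=\int_0^t\|\Delta\|^2,\qquad Y_k=\int_0^tv_k^2,\qquad Y=\sum_kY_k.$$

Write $\Delta=\int g(\theta\cdot x)\,d\nu(\theta)$, where $\nu=\sum_ka_k\delta_{w_k/r_k}-\sum_mv_m^*\delta_{e_m}$.

We use the classical fact that the cosine transform is a topological automorphism of the space of smooth even functions on the sphere [23]. Every such function $\varphi$ can therefore be written as $\varphi(\theta)=\langle q(x)g(\theta\cdot x)\rangle$, where $q$ is even, homogeneous of degree one, and $\|q\|_{C^1(S^{d-1})}\lesssim\|\varphi\|_{C^j}$ for some $j=j(d)$. In particular,

$$\Big|\int\varphi\,d\nu\Big|=|\langle q\Delta\rangle|\lesssim\|\varphi\|_{C^j}\|\Delta\|.\tag{S23}$$

### C.1 Growth of the weights

Choose $\varphi$ with $|\varphi|\le1$ and $\varphi(e_m)=\operatorname{sgn}v_m^*$. Then (S23) gives $\liminf\|a\|_1\ge\|v^*\|_1$.

By (S3), $|v|^4\lesssim1+Y$. If $Y$ were bounded, then by (3) each $r_k$ would be bounded, and $\int_0^\infty|a|^2$ would be finite. This is impossible, so $Y\to\infty$. Equation (3) now gives

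$$r_k^2=\tfrac\eta2Y_k+o(Y),\qquad 1+r_k^2\gtrsim1+Y_k,\qquad \int_0^ta_k^2=\tfrac\eta4Y_k^2+o(Y^2).\tag{S24}$$

By Cauchy–Schwarz, $\int_0^t\|a\|_1\le\sqrt t\,\big(\tfrac12\sqrt\eta+o(1)\big)Y$. Hence

$$Y\ge(2-o(1))\,\|v^*\|_1\sqrt{t/\eta}.\tag{S25}$$

Integrating with respect to $Y_k$, we also obtain

$$\int_0^t\frac{v_k^2}{(1+r_k)^2}\lesssim\log Y,\qquad \int_0^t\frac{v_k^2}{1+r_k}\lesssim\sqrt Y.\tag{S26}$$

### C.2 A fluctuation–dissipation inequality

Within the orthogonal complement of the teacher's span, let $\mathcal F$ be the span of the eigenvectors of $\sum_kw_k^\perp w_k^{\perp\top}$ with eigenvalue at most $\eta$. Let $\xi_k$ be the projection of $w_k$ onto $\mathcal F$. The $\xi_k$ have Gram matrix $P\,\mathbf 1_{[0,\eta]}(P)$, so $|\xi_k|\le\sqrt\eta$. Set

$$\bar w_k=w_k-\xi_k,\qquad \bar\Delta=\sum_kv_kg(\bar w_k\cdot x)-\phi^*.$$

**Lemma C.1.** $\displaystyle E\ge\frac\eta4Y+\int_0^t\|\bar\Delta\|^2-o(E+Y).$

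*Proof.* Let $\Xi=\sum_kv_kg'(\bar w_k\cdot x)\,\xi_k\cdot x$. The gates $g'(\bar w_k\cdot x)$ and $g'(\lambda_k)$ differ on a cone of probability $O(1/(1+r_k))$. So (S26) gives

$$\int_0^t\|\Delta-\bar\Delta-\Xi\|^2=o(Y),\qquad \int_0^t\|\Xi\|^2=\int_0^t\operatorname{tr}\big(GP\,\mathbf 1_{[0,\eta]}(P)\big)+o(Y).$$

Under reflection of the $\mathcal F$-component of $x$, the function $\Xi$ is odd and $\bar\Delta$ is invariant. Hence they are orthogonal.

Choose a continuous $\Theta$ with $0\le\Theta(p)\le p\,\mathbf 1\{p\le\eta\}$ and $\Theta(p)=p$ for $p\le3\eta/4$. Since $\operatorname{tr}G=|v|^2/2$, it suffices to prove

$$\int_0^t\operatorname{tr}\big[G\,(\Theta(P)-\tfrac\eta2I)\big]=o(E+Y).\tag{S27}$$

Define $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(p)=\frac{\Theta(p)-\eta/2}{\eta-2p}.$$

This derivative is continuous, and $|\Phi'(p)|\lesssim1/(1+p)$. In particular, $\operatorname{tr}\Phi(P)=O(\log Y)$. By (S1),

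$$\tfrac d{dt}\operatorname{tr}\Phi(P)=\operatorname{tr}\big[G(\Theta(P)-\tfrac\eta2I)\big]-2\operatorname{tr}\big[DP\Phi'(P)\big]+O(|v|^2\|\Delta\|^2).$$

The last term integrates to $o(Y)$. For the middle term, $|(P\Phi'(P))_{kk}|\lesssim\min(1,r_k^2)$.

Let $\Lambda=\|a\|_1+\|v^*\|_1$. The function $b\mapsto\langle\Delta\mid\lambda_k=r_kb\rangle$ is $\Lambda$-Lipschitz, is $O(\Lambda)$ at zero, and has Gaussian $L^2$ norm at most $\|\Delta\|$. Therefore

$$|\langle\Delta\mid\lambda_k=0\rangle|^3\lesssim\Lambda\|\Delta\|^2.$$

By (S24) and (S25), $\int_0^t\Lambda^2\lesssim Y^2$. Hölder's inequality and (S26) now bound the integral of the middle term by

$$C\sum_k\int_0^t\frac{|v_k|}{1+r_k}\|\Delta\|^{2/3}\Lambda^{1/3}\lesssim(\log Y)^{1/2}E^{1/3}Y^{1/3}=o(E+Y).$$

This proves (S27). ∎

*Proof of Theorem 3.1.* Since $\int_0^t\epsilon_g=E/2$, Lemma C.1 and (S25) give (6), and with it the bound on the limsup. If $\epsilon_g$ does not tend to zero, the limsup is infinite. ∎

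### C.3 The matching upper bound

Assume now that the student settles. Let $I_m$ consist of the units whose direction tends to $e_m$, and let $I_0$ consist of the others.

Fix $m$. There is a cap $O$ around $e_m$ such that, for large $t$, the atoms of $\nu$ in $O\cup(-O)$ are just $e_m$ and the units of $I_m$. Call this part $\nu_m$, and put $\nu'=\nu-\nu_m$. The corresponding parts of $\Delta$ are $\Delta_m=\ell_m+s_m$ and $\Delta'$.

Apply (S23) to even functions that are supported in $O\cup(-O)$ and equal to a coordinate near $e_m$. This gives $|\zeta_m|\lesssim\|\Delta\|$. Hence

$$\sum_{k\in I_m}a_k^\infty=v_m^*.\tag{S28}$$

By (S24),

$$Y\sim2\|a^\infty\|_1\sqrt{t/\eta},\qquad r_k^2=|a_k^\infty|\sqrt{\eta t}+o(\sqrt t).\tag{S29}$$

In particular, $I_m\neq\emptyset$, $S_m\to\infty$ and $\vartheta\to0$.

**Lemma C.2.** $\langle\Delta H_m\rangle\ge-o(\|\Delta\|^2).$

*Proof.* Since $\int\theta\,d\nu=2\langle\Delta x\rangle$ and $\int\theta\,d\nu_m=\zeta_m$, we have $|\int\theta\,d\nu'|\lesssim\|\Delta\|$. Now

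$$\langle\Delta'g(\theta\cdot x)\rangle=\tfrac14\,\theta\cdot\!\int\theta'd\nu'(\theta')+\tfrac14\int\langle|\theta\cdot x|\,|\theta'\cdot x|\rangle\,d\nu'(\theta').$$

The last kernel is even in $\theta'$ and smooth away from $\theta'=\pm\theta$. Multiply it by an even cutoff in $\theta'$ that vanishes near $\pm e_m$ and equals one outside $O\cup(-O)$. We may then replace $\nu'$ by $\nu$. By (S23), every derivative of the left side is $O(\|\Delta\|)$ on a smaller fixed cap around $e_m$.

Extend this function to a smooth even one and invert the cosine transform. We obtain a homogeneous $q$ with $\|q\|_{C^1(S^{d-1})}\lesssim\|\Delta\|$ and

$$\langle(\Delta'-q)\,g(w\cdot x)\rangle=0$$

for all $w$ in an open cone around $e_m$. Differentiating in $w$ shows that $\Delta'-q$ is also orthogonal to each $g'(w\cdot x)x_j$, and hence to both $\Delta_m$ and $H_m$.

The first orthogonality gives $\|\Delta_m\|^2=\langle(\Delta-q)\Delta_m\rangle$, and so $\|s_m\|\lesssim\|\Delta\|$. The second gives $\langle\Delta H_m\rangle=\langle(F+s_m)H_m\rangle$ with $F=q+\ell_m$.

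On each half-space $\pm\rho_m>0$ we have $H_m=-\rho_m\partial s_m$, where $\partial$ is the derivative along $e_m$. Integrate by parts; the factor $\rho_m$ removes the boundary terms. We get

$$\langle\Delta H_m\rangle=\big\langle s_m\big((1-\rho_m^2)F+\rho_m\partial F\big)\big\rangle+\tfrac12\big\langle(1-\rho_m^2)s_m^2\big\rangle.$$

The first term is $O(\sqrt\vartheta\,\|\Delta\|^2)$, because $s_m$ is supported on wedges. On these wedges $|\rho_m|\le\vartheta|x|$, and homogeneity gives $\langle|x|^2s_m^2\rangle=(d+2)\|s_m\|^2$. So the second term is eventually non-negative. ∎

Insert Lemma C.2 and $|\gamma|\lesssim\|\Delta\|$ into (S5), and integrate:

$$\hat V(t)+(2-o(1))E\le\big(\tfrac\eta2+o(1)\big)Y.$$

Comparing with Lemma C.1 and using (S29), we conclude that

$$E\sim\tfrac12\|a^\infty\|_1\sqrt{\eta t},\qquad \hat V=o(\sqrt t),\qquad\int_0^t\|\bar\Delta\|^2=o(\sqrt t).\tag{S30}$$

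For $k\in I_0$ we have $r_k^2\le\hat V$, so $a_k^\infty=0$ by (S29).

### C.4 No cancelling units

In view of (S28) and (S30), it remains to exclude a wrong sign within some $I_m$. A related sign coherence for scalar linear models appears in [10].

By symmetry, suppose that $v_m^*>0$ and that $a_j^\infty<0$ for some $j\in I_m$. Let $I_+=\{i\in I_m:a_i^\infty>0\}$. We show that noise keeps unit $j$ away from $I_+$, and that its kink then costs too much error.

Fix a small $\varepsilon>0$. Consider times in $[\tau,2\tau]$ with $\tau\to\infty$, and put $\delta=\varepsilon\tau^{-1/6}$. Let $a_{\min}$ be the least non-zero $|a_k^\infty|$. Call a time *typical* if $|a_k-a_k^\infty|\le a_{\min}/(100K)$ for all $k$. The other times have measure $o(\tau)$.

**Units of opposite sign separate.** For $i\in I_+$, let $\vartheta_{ij}$ be the angle between $w_i$ and $w_j$, and put

$$\Gamma=b_ib_j-B_{ij}^2=r_i^2r_j^2\sin^2\vartheta_{ij}-|v_iw_j-v_jw_i|^2.$$

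By (S29), $r_i^2\asymp r_j^2\asymp\sqrt\tau$, and the last term is bounded. For a suitable $C_1$, the set $J=\{t\in[\tau,2\tau]:\Gamma<C_1\tau\delta^2\}$ therefore contains all times with $\vartheta_{ij}\le\delta$, and $\vartheta_{ij}\lesssim\delta$ on $J$. By (S2), on $J$,

$$\dot\Gamma=\eta\,(b_j\Sigma_{ii}+b_i\Sigma_{jj}-2B_{ij}\Sigma_{ij})+O\big(\sqrt\tau\,\delta^{3/2}\|\Delta\|\big).$$

The first term is bounded. At typical times it is at least some $c>0$, because $B_{ij}>0$ and $\Sigma_{ij}\le0$.

The integral $\int_J\dot\Gamma$ is the increment of $\min(\Gamma,C_1\tau\delta^2)$, which is $o(\tau)$. By (S30), $\int_\tau^{2\tau}\|\Delta\|\lesssim\tau^{3/4}$. Hence

$$|J|\le C\varepsilon^{3/2}\tau+o(\tau).$$

For small $\varepsilon$, at least half of the times in $[\tau,2\tau]$ are therefore typical and satisfy $\vartheta_{ij}>\delta$ for all $i\in I_+$.

**An isolated kink is costly.** Fix such a time. Replacing $w_k$ by $\bar w_k$ turns each unit with $a_k^\infty\ne0$ by an angle $O(\tau^{-1/4})=o(\delta)$. Apply Lemma A.1, with separation $\delta/2$, to $n=\bar w_j/|\bar w_j|$ and the following directions:

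- those of $\bar w_i$ for $i\in I_+$;
- those of $\bar w_k$ for $k\notin I_m$ with $a_k^\infty\ne0$;
- those of the other teacher units.

On the event of that lemma, and for $|n\cdot x|\le h/2$, consider the second difference

$$\bar\Delta(x+hn)+\bar\Delta(x-hn)-2\bar\Delta(x).$$

The listed units contribute zero. Unit $j$ contributes at most $-a_{\min}h/4$. The other units of $I_m$ with negative limit, and the term $-v_m^*g(\rho_m)$, are concave and contribute at most zero. The units with zero limit contribute at most $a_{\min}h/100$ in total.

The second difference thus has modulus at least $ch$ on a set of probability at least $ch$. On this set, the shifts by $\pm hn$ change the Gaussian density by a bounded factor. So $\|\bar\Delta\|^2\gtrsim h^3\asymp\varepsilon^3\tau^{-1/2}$, and

$$\int_\tau^{2\tau}\|\bar\Delta\|^2\gtrsim\varepsilon^3\sqrt\tau.$$

This contradicts (S30). Every non-zero $a_k^\infty$ with $k\in I_m$ therefore has the sign of $v_m^*$. Equation (S28) gives $\|a^\infty\|_1=\|v^*\|_1$, and (S30) gives the limit stated in Theorem 3.2. ∎
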